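# On the convergence in O(log n) Newton steps of a sequential penalty function method for planted sub-Gaussian linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential penalty function method is analysed on linear programs with $n$ variables and proportionally many inequality constraints. The matrix has independent, identically distributed, centred sub-Gaussian entries, which may be discrete. The problem has a planted solution whose multipliers and slacks are independent of the matrix and evenly spread near zero. The method includes a proximal term, updates its multipliers, and reduces the penalty parameter by a fixed factor after a fixed number of undamped Newton steps. With high probability, the error and the number of misclassified constraints decrease at an R-linear rate independent of $n$, until a floor set by the spread of the solution is reached. When the multipliers and slacks are drawn independently from suitable densities, as in Todd's model, the exact solution is found in $O(\log n)$ Newton steps with probability tending to one.

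**Key words.** linear programming, augmented Lagrangian function, Newton's method, probabilistic analysis

**AMS(MOS) subject classifications.** 65K05, 90C05, 60B20

## 1. Introduction

We study the number of Newton steps needed to solve the problem

$$\text{minimize } g^Tx\quad(x\in\mathbb R^n)\qquad\text{subject to } Ax\ge b, \tag{1.1}$$

where $A$ is $m\times n$, by approximately minimizing a sequence of penalty functions

$$\Phi(x)=g^Tx+\frac1{2\mu}\|(\mu u-Ax+b)^+\|^2+\frac\mu2\|x-\bar x\|^2. \tag{1.2}$$

Here $\mu>0$ decreases, $u$ estimates the Lagrange multipliers, and $\bar x$ estimates the solution.

Gould [7] analysed such a scheme for nonlinear problems, with $u$ fixed and without the last term. Under the usual regularity conditions, he showed that a well-chosen starting point eventually makes two steps enough for each value of $\mu$. For inequalities, his argument applies once the active set has settled, so that the discontinuities in the second derivatives of $\Phi$ are no longer met. He reported that the size of this asymptotic region varies widely, and he asked what happens if $u$ is updated while $\mu$ tends to zero [7, §6].

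For a large problem, the main cost lies in reaching that region. On a typical random instance of (1.1), the smallest positive multiplier, the smallest positive slack and the smallest singular value of the active constraint matrix are all of relative size about $1/n$. We show that, when $u$ and $\bar x$ are updated, a bounded number of Newton steps for each $\mu$ nevertheless suffices *from the first iteration onward*, although these steps cross many discontinuities.

Our setting is a planted model of the kind introduced by Todd [18]. The entries of $A$ are independent copies of any centred sub-Gaussian variable, and $m-n$ is of order $n$. The solution is suitably scaled. Its positive multipliers and slacks are independent of $A$ and of each other, with bounded fourth moments and with densities that are bounded above, and bounded below near zero. With parameters that may be fixed in advance, and in exact arithmetic, we prove the following.

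(a) With probability tending to one, the method stops at the exact solution after $O(\log n)$ Newton steps.

(b) With probability $1-O(1/n)$, it takes $O(\log(1/\varepsilon))$ Newton steps, independently of $n$, to reduce both the root-mean-square error and the fraction of misclassified constraints to $\varepsilon$, for all $\varepsilon$ down to order $(\log n)/n$. After $O(\log n)$ steps, only $O(\log^{3/2}n)$ constraints remain undecided.

Each Newton step solves one linear system. The underlying theorems hold for every fixed solution that satisfies a counting condition, (AS.3) below.

The published iteration bounds that we know for these models are powers of $n$. For interior-point methods and Gaussian data, Ye [21] obtained $O(\sqrt n\log n)$ iterations with high probability, and Anstreicher, Ji, Potra and Ye [1] obtained $O(n\log n)$ in expectation from an infeasible start. Mizuno, Todd and Ye [13] gave heuristic reasons to expect far smaller counts. For sub-Gaussian data, Xiong [20] proved that a restarted first-order method identifies the optimal basis in $\tilde O(n^3)$ of its cheaper iterations; he needs no lower bound on the densities. The recent worst-case algorithm [22] uses logarithmically many iterations, but each solves a nonlinear fixed-point equation.

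The ingredients of our method are not new. Exact minimization of (1.2) gives the proximal method of multipliers of Rockafellar [14]. Newton implementations are due to Li, Sun and Toh [12] and Hermans, Themelis and Patrinos [8], among others. Our inner iteration is a primal-dual active set iteration in the sense of Hintermüller, Ito and Kunisch [9]. The contribution is the bound on the number of steps, proved without any rotational invariance.

Notation is fixed in §2 and the method is stated in §3. Section 4 contains the assumptions and their probabilistic consequences. The convergence results are proved in §5, and their scope is discussed in §6.

## 2. Notation

Norms are Euclidean or spectral. The positive and negative parts of a vector $v$ are $v^+$ and $v^-$. For an index set $X$, we write $v_X$ for the subvector, $A_X$ for the corresponding rows, and $I_X$ for the coordinate projector. The $i$th row of $A$ is $a_i^T$.

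Given a *centre* $\bar z=(\bar x,u)$, consider the equations

$$\mu(x-\bar x)+g-A^T\lambda=0,\qquad s=Ax-b+\mu(\lambda-u). \tag{2.1}$$

The *Newton point* $z=(x,\lambda)$ for a *working set* $T$ is the solution of (2.1) with $s_i=0$ for $i\in T$ and $\lambda_i=0$ for $i\notin T$. It is found from the nonsingular system

$$\begin{bmatrix}\mu I&-A_T^T\\A_T&\mu I\end{bmatrix}\begin{bmatrix}x\\\lambda_T\end{bmatrix}=\begin{bmatrix}\mu\bar x-g\\b_T+\mu u_T\end{bmatrix}. \tag{2.2}$$

The next working set is

$$T^+=\{i:\lambda_i>0\text{ or }s_i<0\}=\{i:a_i^Tx-b_i<\mu u_i\}. \tag{2.3}$$

Alternating (2.2) and (2.3) is Newton's method for $\Phi$ with unit steps.

We let $J_\mu\bar z$ be the unique $(x,\lambda)$ that satisfies (2.1) with $\lambda,s\ge0$ and $\lambda^Ts=0$. The map $J_\mu$ is the resolvent, with parameter $1/\mu$, of the maximal monotone Kuhn–Tucker operator [14]. We use three standard properties of resolvents [3, Chap. II]. First, $J_\mu$ is nonexpansive. Second, $\mu\|z-J_\mu z\|$ is nondecreasing in $\mu$. Third, for any primal-dual solution $z^*$,

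$$\|J_\mu z-z^*\|^2+\|z-J_\mu z\|^2\le\|z-z^*\|^2. \tag{2.4}$$

Suppose that $\|J_\mu z-z^*\|\le(1-\gamma)a$ on the sphere $\|z-z^*\|=a$. Comparing $z$ with its projection onto this sphere then gives

$$\|J_\mu z-z^*\|\le\|z-z^*\|-\gamma a\qquad\text{whenever }\|z-z^*\|\ge a. \tag{2.5}$$

A *constant* is a positive number that depends only on the number $L$ of §4. The constants $c$ and $C$ may change from line to line.

## 3. Algorithm

**Step 0** [Initialization]. The numbers $\mu^{(0)}>\mu_{\min}>0$ and $\theta\in[\frac12,1)$ and a positive integer $\ell$ are given. Let $\mu^{(k)}=\max(\theta^k\mu^{(0)},\mu_{\min})$, and let $\bar k$ be the first index with $\mu^{(k)}=\mu_{\min}$. Set $z^{(0)}=0$, $T^{(0)}=\emptyset$ and $k=0$.

**Step 1** [Inner iteration]. Set $\mu=\mu^{(k)}$, $\bar z=z^{(k)}$ and $T=T^{(k)}$. Repeat the following $\ell+\max(0,k-\bar k)$ times: compute the Newton point $z$ from (2.2), and replace $T$ by $T^+$.

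**Step 2** [Move the centre]. Set $z^{(k+1)}=z$ and $T^{(k+1)}=T$.

**Step 3** [Test for a solution]. If $A_T$ is square and nonsingular, solve (2.2) with $\mu=0$, and stop if $\lambda_T\ge0$ and $Ax\ge b$. Otherwise increase $k$ by one and return to Step 1.

We count every solution of (2.2), including those in Step 3, as a Newton step. A point accepted in Step 3 is optimal. The first step for each new $\mu$ uses the working set inherited from the previous function, and so plays the part of the alternative starting point of [7].

## 4. General assumptions and consequences

Let $L\ge1$, and let $r$ be an integer with $1\le r\le n$. The following assumptions are in force until Corollary 5.7.

*Assumption* 1 (AS.1). We have $n<m\le Ln$. The entries of $\sqrt nA$ are independent copies of a variable $Z$ with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb E\exp(Z^2/L^2)\le2$.

*Assumption* 2 (AS.2). A set $B$ of $n$ constraint indices, with complement $N$, and a positive vector $y^*\in\mathbb R^m$ are fixed independently of $A$. With $\lambda^*=I_By^*$ and $s^*=I_Ny^*$, the data are

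$$b=Ax^*-s^*,\qquad g=A^T\lambda^*.$$

The solution $z^*=(x^*,\lambda^*)$ satisfies $\|z^*\|\le L\sqrt n$. The vector $x^*$ may depend on $A$.

*Assumption* 3 (AS.3). For every $t>0$, at most $Lnt+r$ indices have $y_i^*\le t$. For $t\le1/L$, each of $B$ and $N$ contains at least $nt/L-r$ such indices.

*Remark.* The number $r$ allows for fluctuations among the very smallest components. For a random $y^*$, (AS.3) fails with probability exponentially small in $r$; see Corollary 5.7.

We measure a set $D$ of misclassified constraints by $\|y_D^*\|$ rather than by its cardinality. The next count then contains no logarithmic factor.

**Lemma 4.1.** *Let $a,\mu>0$ and $\omega=(L+1)a^{2/3}\mu n+r$. There are at most $e^\omega$ sets $D$ with $\|y_D^*\|\le a\mu^{3/2}\sqrt n$, and each has at most $\omega$ elements.*

*Proof.* Put $t=a^{2/3}\mu$. Such a set has at most $Lnt+r$ elements with $y_i^*\le t$, and at most $\|y_D^*\|^2/t^2\le nt$ others. Integration by parts and (AS.3) give $\sum_i\exp(-y_i^{*2}/t^2)\le Lnt+r$. The number of sets is therefore at most

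$$e^{nt}\sum_D\exp(-\|y_D^*\|^2/t^2)=e^{nt}\prod_i\bigl(1+\exp(-y_i^{*2}/t^2)\bigr)\le e^\omega.\qquad\square$$

Write $G=A_B$ and $F=A_N$, and let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $G$. We need five known facts.

**(F1)** With probability at least $1-Ce^{-cn}$, $\|A\|\le C$ [19, Thm. 4.4.5].

**(F2)** If $X$ has independent components with mean zero, variance one and sub-Gaussian norm at most $C$, then for any fixed matrix $Q$ [17],

$$\mathbb P(|X^TQX-\operatorname{tr}Q|>t)\le2\exp\bigl(-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\bigr).$$

**(F3)** For $1\le j\le n$ and $t>0$, $\mathbb P(\sigma_j\le tj/n)\le(Ct)^j+e^{-cn}$. This is [16, Thm. 1.1], applied to $n-j+1$ columns of $G$. Hence, for each $j_0\ge1$,

$$\mathbb P(\sigma_j\ge cj/n\text{ for all }j\ge j_0)\ge1-2^{1-j_0}-ne^{-cn}. \tag{4.1}$$

**(F4)** With probability at least $1-Ce^{-cn}$, we have $\|G^T\eta\|\ge c$ for every unit vector $\eta$ within distance $c$ of a vector with at most $cn$ nonzero components [15, Lemma 3.3].

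**(F5)** Let $n'$ points be sampled independently from a distribution, or uniformly without replacement from a finite population. For each $a>0$ there is $c_a>0$ with the following property. If a class of sets has VC dimension at most $c_an'$, then, with probability at least $1-e^{-c_an'}$, every member of measure at least $a$ contains at least $an'/2$ of the points. For independent samples this follows from [19, Thm. 8.3.23] and the bounded differences inequality. Hoeffding's comparison [10, Thm. 4], which holds equally for vector-valued sums, covers the other case.

For a set $D$ of constraint indices, define

$$Q_D=\mu\bigl(\mu^2I+A_{B\setminus D}^TA_{B\setminus D}\bigr)^{-1},\qquad H_D=\mu I+A_DQ_DA_D^T,$$

$$h_D=\tfrac1n\operatorname{tr}Q_D,\qquad d=\mu+h_\emptyset.$$

The matrix $H_D$ describes how the constraints in $D$ interact when all the others are correctly classified. Comparing eigenvalues shows that, for $\mu\le\mu'$,

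$$(\mu/\mu')H_D(\mu')\preceq H_D(\mu)\preceq(\mu'/\mu)H_D(\mu'), \tag{4.2}$$

and the same inequalities hold for $d$. The next lemma is a restricted isometry property, in the spirit of Candès and Tao [4].

**Lemma 4.2.** *There are constants $\mu_0\ge1$, $\delta_0$ and $\kappa_0\ge1$ such that, with probability at least $1-Ce^{-cr}$, the following hold for all $\mu\ge\kappa_0r/n$.*

(i) *$\|A\|\le C$, and for every $t>0$ at most $Cnt+r$ singular values of $G$ lie in $[0,t]$.*

(ii) *$1/10\le d\le\mu+C$.*

(iii) *If $\mu\ge\mu_0$ or $\|y_D^*\|\le\delta_0\mu^{3/2}\sqrt n$, then $\|H_D/d-I\|\le1/41$.*

*Proof.* Part (i) follows from (F1) and (4.1). It gives

$$h_\emptyset=\frac1n\sum_j\frac\mu{\mu^2+\sigma_j^2}\le C+\frac r{\mu n},$$

which is the upper bound in (ii). Since $\|Q_D\|\le1/\mu$, it also gives (ii) and (iii) for all $\mu\ge\mu_0$, if $\mu_0$ is a large constant.

Now fix $\mu\le\mu_0$. For a unit vector $v$, the vector $\sqrt nA_D^Tv$ satisfies the hypotheses of (F2) and is independent of $Q_D$. As $\|Q_D\|_F^2\le nh_D/\mu$, we have, for $0<\varepsilon\le1$,

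$$\mathbb P\bigl(|v^TA_DQ_DA_D^Tv-h_D|>\varepsilon(1+h_D)\bigr)\le2e^{-c\varepsilon^2\mu n}. \tag{4.3}$$

The matrix $Q_D-Q_\emptyset$ is positive semidefinite, with rank at most $|D|$ and norm at most $1/\mu$. Thus

$$0\le h_D-h_\emptyset\le|D|/(\mu n). \tag{4.4}$$

Since $G$ is square, the Schur complement formula gives

$$h_\emptyset=\frac1n\operatorname{tr}\bigl(\mu(\mu^2I+GG^T)^{-1}\bigr)=\frac1n\sum_{i\in B}\frac1{H_{\{i\}}}.$$

By (4.3) and (4.4), each inequality $H_{\{i\}}\le2d+3$ fails with probability at most $2e^{-c\mu n}$. By Markov's inequality, at least half of them hold, except with probability $4e^{-c\mu n}$. In that case $d\ge1/(4d+6)$, and so $d\ge1/8$.

Next apply (4.3) with $\varepsilon=10^{-4}$ to every set $D$ with $\|y_D^*\|\le\delta_0\mu^{3/2}\sqrt n$, and to every $v$ in a $\frac14$-net of the unit sphere of $\mathbb R^D$ with at most $9^{|D|}$ points. Take $\delta_0$ small and $\kappa_0$ large. Lemma 4.1 then shows that $|D|\le10^{-3}\mu n$ and that the total probability of failure is at most $2e^{-c\mu n}$. Outside these exceptional events,

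$$\|H_D-dI\|\le2\varepsilon(1+h_D)+10^{-3}\le d/50.$$

Finally, take a union bound over the values $\mu=1.001^{-j}\mu_0\ge\kappa_0r/n$. Any other $\mu$ is covered by (4.2), with $\mu'$ the next larger of these values. $\square$

We next show that approximate left null vectors of $G$ have many negative components. The resolvent calculation is a standard one; compare Bai, Miao and Pan [2].

**Lemma 4.3.** *There is a constant $c_1$ such that, with probability at least $1-C/n$, every $\eta$ with $\|G^T\eta\|\le c_1\|\eta\|$ has at least $c_1n$ components that are at most $-c_1\|\eta\|/\sqrt n$.*

*Proof.* Fix $t\in(0,1)$ and let $e=n^{-1/2}(1,\dots,1)^T$. Put $W=(t^2I+GG^T)^{-1}$, and let $W_j$ be the same matrix with the column $G_j$ deleted from $G$. The Sherman–Morrison formula gives

$$1=t^2e^TWe+\sum_j\frac{(e^TG_j)(G_j^TW_je)}{1+G_j^TW_jG_j},\qquad 0\le e^TW_je-e^TWe\le(G_j^TW_je)^2.$$

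Each numerator has $L^2$-norm $O_t(1/n)$ and mean $\mathbb E\,e^TW_je/n\ge\mathbb E\,e^TWe/n$. Each denominator is at least one. Its variance is $O_t(1/n)$, by (F2) and the Efron–Stein inequality, because one column changes $\operatorname{tr}W_j$ by at most $t^{-2}$. Its mean is $1+\mathbb E\operatorname{tr}W_j/n$, which is at most $C/t$ for large $n$, by (4.1) with $j_0=\lceil tn\rceil$.

Taking expectations in the identity yields $\mathbb E\,e^TWe\le C/t+O_t(n^{-1/2})$. The second relation and the Efron–Stein inequality show that $e^TWe$ has variance $O_t(1/n)$. Hence $e^TWe\le C/t$ with probability $1-O_t(1/n)$, where $C$ does not depend on $t$. Every unit $\eta$ with $\|G^T\eta\|\le t$ then satisfies

$$(e^T\eta)^2\le(e^TWe)(\eta^TW^{-1}\eta)\le2Ct.$$

Deleting the $j$ largest components of $\eta$ leaves a vector of norm at most $\|\eta\|_1/\sqrt j$. For small $t$, (F4) therefore gives $\|\eta\|_1\ge a\sqrt n$ with a constant $a$. Fix $t$ so small that also $2Ct\le a^2/4$. Then $\|\eta^-\|_1\ge a\sqrt n/4$. Components with $\eta_i^-\le a/(8\sqrt n)$ contribute at most $a\sqrt n/8$ to this sum. By the Cauchy–Schwarz inequality, there are at least $a^2n/64$ others. $\square$

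On vectors $\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R^B$, define

$$S=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix},\qquad R=(\mu I+S)^{-1},\qquad (P\zeta)_B=\eta,\quad(P\zeta)_N=F\xi.$$

Given $\beta\in(0,1)$, let $\Pi$ be the spectral projector of $S^TS$ for the interval $[0,\beta^2\mu^2]$. It commutes with $S$. Let $\Lambda$ equal $\mu S^{-1}$ on the range of $I-\Pi$ and zero on the range of $\Pi$, so that $\|\Lambda\|\le1/\beta$. Put

$$\mathcal W_D=\operatorname{range}\Pi+\operatorname{range}\bigl((I+\Lambda)RP^TI_D\bigr).$$

We shall see that an error which the outer iteration fails to reduce must lie close to one of these subspaces. The following lemma shows that such an error would violate constraints. Its proof uses the small-ball argument of Koltchinskii and Mendelson [11].

**Lemma 4.4.** *There is a constant $c_2$ with the following property. For each sufficiently small $\alpha>0$ there are positive $\beta,\varepsilon_0,\kappa_1,c'$, depending only on $L$ and $\alpha$, for which the statement below holds. Fix $\mu\in[\kappa_1r/n,1]$ and let $U=\{i:y_i^*\le\alpha\mu\}$. On the events of Lemmas 4.2 and 4.3, and outside a further event of probability at most $2e^{-c'\mu n}$, every $D$ with $\|y_D^*\|\le\varepsilon_0\mu^{3/2}\sqrt n$ and every $\zeta=(\xi,\eta)\in\mathcal W_D$ satisfy*

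$$\|(P\zeta)_U^-\|\ge c_2\sqrt{\alpha\mu}\,\|\xi\|,$$

$$\|(P\zeta)_U^-\|\ge c_2\sqrt{\alpha\mu}\,\|\eta\|\qquad\text{if }\|G^T\eta\|\le c_1\|\eta\|.$$

*Proof.* Fix $D$. If $\varepsilon_0$ is small and $\kappa_1$ is large, Lemma 4.1 and (AS.3) show that $|D|\le c_1n/2$, and that the sets $U_B=(U\cap B)\setminus D$ and $U_N=(U\cap N)\setminus D$ each have at least $\alpha\mu n/(2L)$ elements. When the singular values of $G$ satisfy Lemma 4.2(i),

$$\dim\mathcal W_D+1\le2(C\beta\mu n+r)+|D|+1.$$

This is an arbitrarily small multiple of $\alpha\mu n$ for suitable $\beta$, $\varepsilon_0$ and $\kappa_1$.

The rows indexed by $U_N$ are independent of $G$ and $\mathcal W_D$. For a unit $\xi$, the variable $\sqrt n\,a_i^T\xi$ has mean zero, variance one and bounded fourth moment, so it is at most $-c$ with probability at least $c$. Let $\xi$ range over the unit first components of vectors in $\mathcal W_D$. The corresponding half-spaces form a class of VC dimension at most $\dim\mathcal W_D+1$. By (F5), for every such $\xi$, a constant fraction of the indices in $U_N$ satisfy $a_i^T\xi\le-c/\sqrt n$. This gives the first inequality.

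For the second, apply an independent uniform permutation to the rows indexed by $B\setminus D$. This preserves the law of $A$ and the singular values of $G$, and it permutes the corresponding components of all vectors in $\mathcal W_D$. Conditionally on the unpermuted matrix, $U_B$ therefore acts as a sample without replacement from $B\setminus D$. Apply (F5) to the sets

$$\{i\in B\setminus D:\eta_i\le-c_1/\sqrt n\},$$

where $\eta$ ranges over the unit second components of vectors in $\mathcal W_D$. This class obeys the same bound on its VC dimension. By Lemma 4.3, the members with $\|G^T\eta\|\le c_1$ have density at least $c_1/2$, and the second inequality follows.

The fractions obtained do not depend on $\alpha$. The probability of failure for each $D$ is at most $2e^{-c\alpha\mu n}$. After decreasing $\varepsilon_0$ and increasing $\kappa_1$, Lemma 4.1 allows us to sum over $D$. $\square$

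## 5. Convergence results

We shall prove three things about a centre that lies within a small multiple of $\mu\sqrt n$ of the solution.

(i) The undamped inner iteration converges at a fixed linear rate.

(ii) Its limit lies in a ball that is smaller by a fixed factor.

(iii) Once $\mu$ reaches $\mu_{\min}$, the number of further steps needed to find $B$ has a bound that does not involve $n$.

We work throughout on the events of Lemmas 4.2 and 4.3, with $\mu\ge\kappa_0r/n$.

First we rewrite (2.1) relative to the optimal basis. Let

$$y=I_B\lambda+I_Ns,\qquad w=I_Bs+I_N\lambda,\qquad\zeta=(x-x^*,\ \lambda_B-\lambda_B^*),$$

and define $\bar\zeta$ from the centre in the same way as $\zeta$. Equations (2.1) become

$$(\mu I+S)\zeta=\mu\bar\zeta+P^Tw,\qquad y=y^*+P\zeta+\mu I_N(w-u). \tag{5.1}$$

Thus

$$y=y^*+q+Mw,\qquad q=\mu(PR\bar\zeta-I_Nu),\qquad M=PRP^T+\mu I_N. \tag{5.2}$$

Since $S$ is skew-symmetric, $R+R^T=2\mu R^TR=2\mu RR^T$. For every $a\in\mathbb R^m$ it follows that

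$$a^TMa=\mu\|RP^Ta\|^2+\mu\|a_N\|^2=\mu\|R^TP^Ta\|^2+\mu\|a_N\|^2. \tag{5.3}$$

Let $\Omega$ be diagonal, with entries $1/d$ on $B$ and $d$ on $N$. Define the scaled quantities

$$\hat y=\Omega^{-1/2}y,\quad\hat y^*=\Omega^{-1/2}y^*,\quad\hat q=\Omega^{-1/2}q,\quad\hat w=\Omega^{1/2}w,\quad\hat M=\Omega^{-1/2}M\Omega^{-1/2},$$

and put $V(D)=\|\hat y_D^*\|$. By (5.3), for any set $X$ and any two solutions $z,z'$ of (2.1) with the same centre,

$$\|\hat q_X\|\le\sqrt\mu\,\|\hat M_{XX}\|^{1/2}\|\bar z-z^*\|,\qquad\mu\|z-z'\|^2=(\hat w-\hat w')^T\hat M(\hat w-\hat w'). \tag{5.4}$$

**Lemma 5.1.** *There is a constant $C_0\ge1$ such that, for every set $D$,*

$$\|\hat M_{DD}-I\|\le\frac1{40}+\frac{C_0V(D)}{\mu^{3/2}\sqrt n}.$$

*Proof.* Let $w$ be supported on $D$, and consider the homogeneous form of (2.1), in which $y=Mw$. Eliminating $\lambda_{B\setminus D}$ gives $x=Q_DA_D^T\lambda_D$, and hence $s_D=H_D\lambda_D$. Put $a=\sqrt d\,\lambda_D$ and $a'=(H_D/d)a$. For each $i\in D$, the pair $(\hat w_i,\hat y_i)$ is $(a_i,a_i')$ in one order or the other.

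If Lemma 4.2(iii) applies to $D$, then

$$\|(\hat y-\hat w)_D\|=\|a'-a\|\le\tfrac1{41}\|a\|\le\tfrac1{41}\bigl(\|\hat w\|+\|(\hat y-\hat w)_D\|\bigr),$$

so that $\|\hat M_{DD}-I\|\le1/40$.

Otherwise $\mu<\mu_0$ and $t=\|y_D^*\|/(\delta_0\mu^{3/2}\sqrt n)>1$. Lemma 4.2(iii) then applies at $\mu'=\min(\mu_0,t^{2/3}\mu)$. By (4.2) and Lemma 4.2(ii), the eigenvalues of $H_D/d$ at $\mu$ lie between $1/(Ct)$ and $Ct$. Therefore

$$\|\hat y_D\|^2\le\|a\|^2+\|a'\|^2\le2Ct\,a^Ta'=2Ct\,\hat w_D^T\hat y_D.$$

Thus $\|\hat M_{DD}\|\le2Ct$, and the result follows because $V(D)\ge c\|y_D^*\|$. $\square$

We now fix $\delta=1/(4000C_0)$ and write

$$\rho=\rho(\mu)=\delta\mu\sqrt n,\qquad\tau=\sqrt\mu\,\rho.$$

Lemma 5.1 then reads

$$\|\hat M_{DD}-I\|\le\frac1{40}+\frac{V(D)}{4000\tau}. \tag{5.5}$$

In particular, this norm is at most $1/20$ when $V(D)\le100\tau$. The proof of the next lemma is related to analyses of hard thresholding pursuit (Foucart [6]).

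**Lemma 5.2.** *Suppose that an inner iteration starts with $\|\bar z-z^*\|\le\rho$ and $V(T\triangle B)\le10\tau$. Then every later working set satisfies $V(T\triangle B)\le2\tau$, and every Newton point satisfies $\|\hat w\|\le12\tau$. If continued, the iteration reaches $J_\mu\bar z$ in finitely many steps. With $\hat w^\sharp$ denoting the value of $\hat w$ there, the $l$th Newton point satisfies*

$$\|\hat w_l-\hat w^\sharp\|\le19^{2-l}\tau,\qquad\|z_l-J_\mu\bar z\|\le19^{2-l}\rho. \tag{5.6}$$

*Proof.* Let $D=T\triangle B$ and $D^+=T^+\triangle B$. The Newton point has $y_D=0$, and $w$ is supported on $D$. Put

$$v=\hat y-\hat w=\hat y^*+\hat q+(\hat M-I)\hat w.$$

Then $\hat w=-I_Dv$. By (2.3), $v\le0$ on $D^+$ and $v\ge0$ elsewhere. From (5.4) and (5.5),

$$\|\hat w\|\le10\tau+1.025\tau+\|\hat w\|/20,$$

so that $\|\hat w\|\le12\tau$. For any set $X$, we apply (5.5) to $X\cup D$ and use $\sqrt{1+t}\le1+t/2$ in (5.4). This gives

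$$\|(v-\hat y^*)_X\|\le\tau+12.5\tau\Bigl(\frac1{40}+\frac{10\tau+V(X)}{4000\tau}\Bigr)\le1.5\tau+\frac{V(X)}{320}. \tag{5.7}$$

For $X=D^+$, the left-hand side is at least $V(D^+)$. Hence $V(D^+)\le2\tau$, and the first two claims follow by induction.

Let $D_l$ be the set that produces the $l$th Newton point, and let $\pi_l$ be the norm of $v_l$ on $D_l\triangle D_{l+1}$. By (5.7), $\pi_1\le14\tau$. We have

$$v_{l+1}-v_l=(\hat M-I)(\hat w_{l+1}-\hat w_l),$$

$$\hat w_{l+1}-\hat w_l=-I_{D_{l+1}}(v_{l+1}-v_l)+(I_{D_l}-I_{D_{l+1}})v_l.$$

The bound $1/20$ applies on the union of any three of the sets $D_l$, so $\|\hat w_{l+1}-\hat w_l\|\le\frac{20}{19}\pi_l$. On $D_{l+1}\triangle D_{l+2}$, the components of $v_l$ and $v_{l+1}$ have weakly opposite signs. Therefore

$$\pi_{l+1}\le\|(v_{l+1}-v_l)_{D_{l+1}\triangle D_{l+2}}\|\le\tfrac1{20}\|\hat w_{l+1}-\hat w_l\|\le\pi_l/19.$$

As there are only finitely many working sets, $\pi_l$ is eventually zero. Then $y,w\ge0$, and the Newton point is $J_\mu\bar z$. Summing the increments gives $\|\hat w_l-\hat w^\sharp\|\le16\cdot19^{1-l}\tau$, and (5.4) completes the proof of (5.6). $\square$

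The next lemma supplies a contraction factor that does not depend on $n$, even though the condition number of $G$ is typically of order $n$.

**Lemma 5.3.** *There are constants $\gamma_0<1$, $\mu_1\le1$ and $\kappa\ge\kappa_0$ with the following property. For each fixed $\mu\in[\kappa r/n,\mu_1]$, outside a further event of probability at most $2e^{-c\mu n}$,*

$$\|J_\mu\bar z-z^*\|\le(1-\gamma_0)\rho\qquad\text{for all }\bar z\text{ with }\|\bar z-z^*\|\le\rho.$$

*Proof.* We choose a small constant $\alpha$, then take $\beta$, $\varepsilon_0$ and $\kappa_1$ from Lemma 4.4, and then choose $\varepsilon\le\varepsilon_0$ and $\mu_1$ small and $\kappa\ge\kappa_1$ large. By (AS.3), the set $U$ of that lemma has at most $2L\alpha\mu n$ elements. Thus $\|y_U^*\|\le\sqrt{2L}\,\alpha^{3/2}\tau/\delta$, and we may fix $\alpha$ so that

$$V(U)\le\tau,\qquad\|y_U^*\|\le c_2\sqrt\alpha\,\tau/8. \tag{5.8}$$

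Let $z=J_\mu\bar z$, and suppose that $\|z-z^*\|^2>(1-\varepsilon^2)\rho^2$. By (2.1) and complementarity,

$$\mu(z-\bar z)^T(z-z^*)=(\lambda-\lambda^*)^T(s-s^*)=-y^{*T}w.$$

Hence

$$\|\bar z-z^*\|^2=\|z-z^*\|^2+\|z-\bar z\|^2+2y^{*T}w/\mu.$$

Since $w\ge0$, we obtain $\|z-\bar z\|\le\varepsilon\rho$ and $y^{*T}w\le\varepsilon^2\tau^2$. Let $D=\{i:w_i>y_i^*\}$ and $w'=w-I_Dw$. Both $\|y_D^*\|^2$ and $\|w'\|^2$ are at most $y^{*T}w$, so

$$\|y_D^*\|\le\varepsilon\tau,\qquad\|w'\|\le\varepsilon\tau.$$

Lemma 5.2, started from $T=B$, shows that $\|w\|\le C\tau$ and $V(\operatorname{supp}w)\le2\tau$. For $X=U\cup\operatorname{supp}w$, (5.5) therefore gives $\|M_{XX}\|\le C$. By (5.2) and (5.3),

$$\|I_XPR\|\le C/\sqrt\mu,\qquad\|RP^TI_X\|\le C/\sqrt\mu,\qquad\|I_XPRP^TI_X\|\le C. \tag{5.9}$$

Write the first equation of (5.1) as

$$\zeta=\mu R\zeta+\chi,\qquad\chi=RP^TI_Dw+\varphi,\qquad\varphi=\mu R(\bar\zeta-\zeta)+RP^Tw'.$$

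By (5.9) and $\|\mu R\|\le1$, we have $\|\varphi\|\le C\varepsilon\rho$ and $\|(P\varphi)_U\|\le C\varepsilon\tau$. Since $I-\mu R=SR$, we also have

$$(I-\Pi)\zeta=(I-\Pi+\Lambda)\chi,\qquad\mu R(I-\Pi+\Lambda)=\Lambda. \tag{5.10}$$

It follows that $\zeta=\mu R\Pi\zeta+(I+\Lambda)\chi$. The vector

$$\zeta'=(\xi',\eta')=\zeta-(I+\Lambda)\varphi$$

thus belongs to $\mathcal W_D$. By (5.9) and the second identity in (5.10),

$$\|\zeta-\zeta'\|\le C\varepsilon\rho/\beta,\qquad\|(P(\zeta-\zeta'))_U\|\le C\varepsilon\tau/\beta.$$

Now $y\ge0$ and $\mu\|(w-u)_N\|\le\mu\|z-\bar z\|\le\varepsilon\tau$. The second equation of (5.1), together with (5.8), gives

$$\|(P\zeta')_U^-\|\le c_2\sqrt\alpha\,\tau/8+C\varepsilon\tau/\beta. \tag{5.11}$$

On the other hand,

$$\|\zeta\|^2=\|z-z^*\|^2-\|w_N\|^2\ge(1-\varepsilon^2-C\mu)\rho^2.$$

For small $\varepsilon$ and $\mu_1$, one of $\|\xi'\|$ and $\|\eta'\|$ is therefore at least $\rho/4$. The first block of (5.1) is $G^T\eta=\mu(x-\bar x)-F^Tw_N$, whence

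$$\|G^T\eta'\|\le C(\sqrt\mu+\varepsilon/\beta)\rho\le c_1\rho/4.$$

In either case, Lemma 4.4 gives $\|(P\zeta')_U^-\|\ge c_2\sqrt\alpha\,\tau/4$. This contradicts (5.11) when $\varepsilon$ is small. We may thus take $\gamma_0=\varepsilon^2/2$. $\square$

We can now establish the rate of convergence. Statements about the iterates apply for as long as the algorithm has not stopped.

**Theorem 5.4.** *Suppose that (AS.1)–(AS.3) hold. There are constants $\mu^{(0)}$, $\theta$, $\ell$ and $\kappa$, depending only on $L$, with the following property. If $r\le cn$ and $\mu_{\min}=\kappa r/n$, then, with probability at least $1-Ce^{-cr}-C/n$,*

$$\frac{\|z^{(k)}-z^*\|}{\sqrt n}+\frac{|T^{(k)}\triangle B|}n\le C\max(\theta^k,\ r/n)\qquad\text{for all }k.$$

*Proof.* Take $\kappa$ from Lemma 5.3, and put $\mu^{(0)}=L/\delta$ and $\mu_2=\mu_1/2$. The condition $r\le cn$ ensures that $\mu_{\min}\le\mu_2$.

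We first extend Lemma 5.3 to $\mu\in[\mu_1,\mu^{(0)}]$, assuming that it holds at $\mu_2$. Let $\|\bar z-z^*\|\le\rho(\mu)$. If $\|\bar z-z^*\|\le\rho(\mu_2)$, then $\|J_\mu\bar z-z^*\|\le\rho(\mu)/2$. Otherwise (2.5) gives $\|\bar z-J_{\mu_2}\bar z\|\ge\gamma_0\rho(\mu_2)$, and monotonicity in $\mu$ gives

$$\|\bar z-J_\mu\bar z\|\ge\gamma_0(\mu_2/\mu)^2\rho(\mu).$$

By (2.4), there is a constant $\gamma\le\gamma_0$ such that, in both cases,

$$\|J_\mu\bar z-z^*\|\le(1-\gamma)\rho(\mu). \tag{5.12}$$

Set $\theta=1-\gamma/2$, and choose $\ell$ with $19^{2-\ell}\le\gamma/2$. Sum the exceptional probabilities of Lemma 5.3 over $\mu_2$ and the distinct values $\mu^{(k)}\le\mu_1$. With the stated probability, (5.12) then holds at every $\mu^{(k)}$.

We show by induction that the hypotheses of Lemma 5.2 hold at each outer iteration. Initially $\|z^*\|\le\rho$ and $V(B)\le\sqrt{2\mu}\,L\sqrt n\le10\tau$. If they hold at iteration $k$, then (5.6) and (5.12) give

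$$\|z^{(k+1)}-z^*\|\le\theta\rho(\mu^{(k)})\le\rho(\mu^{(k+1)}).$$

When $\mu$ is reduced, $V$ grows by a factor of at most $\sqrt2$, by (4.2), and $\tau$ shrinks by a factor of at most $2^{3/2}$. The bound $V\le2\tau$ of Lemma 5.2 thus becomes $V\le8\tau$, which completes the induction. Finally, Lemma 4.1 gives $|T^{(k)}\triangle B|\le C\mu^{(k)}n$. $\square$

**Corollary 5.5.** *On the event of Theorem 5.4, consider the last Newton point of iteration $\bar k$, which is reached within $C\log n$ steps. There is a constant $C_1$ such that $\lambda_i>C_1r^{3/2}/n$ implies $i\in B$, and $s_i>C_1r^{3/2}/n$ implies $i\in N$. At most $Cr^{3/2}$ indices satisfy neither inequality.*

*Proof.* Here $\tau=\delta(\kappa r)^{3/2}/n$ and $\|w\|\le C\tau$, which gives both implications. An index satisfying neither inequality has $v_i\le C\tau$. By (5.7) with $X=\{i\}$, it has $y_i^*\le C\tau$. Now apply (AS.3). $\square$

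**Theorem 5.6.** *Under the hypotheses of Theorem 5.4, let $0<p\le1$ and suppose that $\min_iy_i^*\ge p/n$. With probability at least $1-Ce^{-cr}-Cp-C/n$, the algorithm stops at the exact solution after at most*

$$C\log n+Cr^7p^{-6}$$

*Newton steps.*

*Proof.* We work on the event of Theorem 5.4, and by (F3) we may also assume that $\sigma_1\ge p/n$. The solution is then unique. Let $\mu=\mu_{\min}$, and put

$$\rho_1=\min\Bigl(\rho,\ \frac{\min_i\hat y_i^*}{8\sqrt\mu}\Bigr),\qquad\gamma_1=1-(1+\sigma_1^2/\mu^2)^{-1/2}.$$

Then $\rho/\rho_1\le Cr^{3/2}/p$ and $\gamma_1\ge cp^2/r^2$.

If $\|\bar z-z^*\|\le\rho_1$, then (5.4) and (5.5) give $|\hat q_i|\le\hat y_i^*/2$ for every $i$. The choice $w=0$ therefore gives $y>0$, and so defines $J_\mu\bar z$. For such centres,

$$\|J_\mu\bar z-z^*\|=\|\mu R\bar\zeta\|\le(1-\gamma_1)\rho_1.$$

By (2.5), $J_\mu$ reduces the distance from $z^*$ of any other centre by at least $\gamma_1\rho_1$.

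Let $K=2\rho/(\gamma_1\rho_1)\le Cr^{7/2}p^{-3}$. For $k\ge\bar k+K$, the second bound in (5.6) is at most $\gamma_1\rho_1/2$ at the end of the inner iteration. From then on, $\|z^{(k)}-z^*\|$ falls by at least $\gamma_1\rho_1/2$ in each iteration for as long as it exceeds $\rho_1$. Some $k$ between $\bar k+K$ and $\bar k+2K+2$ therefore has $\|z^{(k)}-z^*\|\le\rho_1$.

In that iteration $\hat w^\sharp=0$, and the last Newton point has $\|\hat w\|\le\sqrt\mu\,\rho_1$. An index $i\in T^{(k+1)}\triangle B$ would have $v_i\le0$, and hence

$$\hat y_i^*/2\le|((\hat M-I)\hat w)_i|\le\sqrt\mu\,\rho_1/20.$$

This is impossible. Thus $T^{(k+1)}=B$, and the algorithm stops in Step 3. It has taken at most $C(\bar k+K^2)$ steps. $\square$

We finish with random solutions, and obtain statements (a) and (b) of §1.

**Corollary 5.7.** *Let (AS.1) hold with $m\ge(1+1/L)n$, and form $b$ and $g$ as in (AS.2) from any $x^*$ with $\|x^*\|\le L\sqrt n$. Let the positive variables $y_i^*$ be independent of each other and of $A$. Suppose that their fourth moments are at most $L$, and that their densities are at most $L$ everywhere and at least $1/L$ on $[0,1/L]$. There are parameters $\mu^{(0)},\theta,\ell,\kappa$, depending only on $L$, such that the following hold with $\mu_{\min}=\kappa r/n$.*

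(i) *If $r=\lceil(\log n)^{1/14}\rceil$, the algorithm stops at the exact solution within $C\log n$ Newton steps, with probability at least $1-C(\log n)^{-1/12}$.*

(ii) *If $r=\lceil C\log n\rceil$, the estimate of Theorem 5.4 holds with probability at least $1-C/n$. With the same probability, $C\log n$ steps either solve (1.1) or reduce it to an equivalent linear program with $O(\log^{3/2}n)$ variables and inequalities.*

*Proof.* For a sum $Y$ of independent indicators,

$$\mathbb P(Y\ge t)\le e^{2\mathbb EY-t},\qquad\mathbb P(Y\le t)\le e^{t-\mathbb EY/2}.$$

Apply these bounds to the counts in (AS.3) at the thresholds $j/n$, and sum over $j$. This shows that (AS.3) holds, with a larger constant in place of $L$, except with probability $Ce^{-r}$. Chebyshev's inequality gives $\|z^*\|\le C\sqrt n$, except with probability $C/n$. Also $\min_iy_i^*\ge p/n$, except with probability $Cp$. We now condition on $y^*$.

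Part (i) is Theorem 5.6 with $p=(\log n)^{-1/12}$. For (ii), use Theorem 5.4 and Corollary 5.5. Impose as equations the constraints known to lie in $B$, and delete those known to lie in $N$. By (F3), $G$ is nonsingular except with probability $e^{-cn}$. Every constraint in $B$ is retained and $\lambda_B^*>0$, so $x^*$ remains the unique solution. Eliminating the equations leaves a problem of the stated size. $\square$

## 6. Comments

(i) The entries of $A$ need not be symmetric or have a density. Random signs, uniform entries, and centred entries that vanish with a fixed probability are all covered. The Gaussian model with half-normal multipliers and slacks is a special case of Corollary 5.7.

(ii) The proof rests on a balance between two counts. At a given $\mu$, of order $\mu n$ constraints are in doubt, and they interact through a matrix $Q_D$ whose effective rank is at least of order $\mu n$. Keeping the first count a small fraction of the second makes these constraints almost independent of each other. Newton's method can then correct them simultaneously.

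(iii) Updating the centre maintains this balance. With a fixed centre, as in [7], the bound on $\hat q$ in (5.4) would be of order $\sqrt{\mu n}$, whereas Lemma 5.2 needs order $\mu^{3/2}\sqrt n$. This identifies a benefit of the combination proposed in [7, §6(iii)] that arises well before the asymptotic region. We have not proved that a method with fixed $u$ must be slow.

(iv) A linear system of order $O(n)$ can be solved in arithmetic depth $O(\log^2n)$ (Csanky [5]). The problems of Corollary 5.7 can therefore be solved exactly, with probability tending to one, in depth $O(\log^3n)$ using polynomially many arithmetic operations and comparisons.

(v) The results concern planted problems of proportional dimensions in exact arithmetic. The constants have not been optimized, and we report no numerical experiments. The method has no linesearch, and we claim nothing for it on worst-case data. We also do not prove that order $\log n$ Newton steps are necessary. That question, and the extension to very sparse matrices and to nonlinear constraints, are not settled here.
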